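# Offline Inverse RL Beyond Tabular MDPs: Instance-Optimal Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Inverse reinforcement learning* (IRL) asks which rewards explain the behavior of an expert. When offline data cover only part of the environment, Lazzati, Mutti and Metelli (2024a) showed that one can learn only a subset and a superset of the *feasible reward set*. They gave algorithms for tabular problems, and left open both optimality and large state spaces. We extend the theory to large state spaces, with optimality holding *instance by instance*. Our algorithm, BIRLO, is inclusion monotonic at every sample size, assuming only that the optimal Q-function of the reward is realizable. On any linear MDP of dimension $d$ and horizon $H$, it needs $\widetilde O(dHm)$ trajectories to exclude every reward that a sound test, tailored to that instance and reward, can exclude with $m$. It nearly matches such tests in certifying rewards too. The factor $dH$ is optimal, and it involves neither the number of states nor any coverage coefficient. The result extends to unknown features and general value classes. Against tests that also rely on Bellman completeness, a polynomial factor suffices. Against tests that rely on linear dynamics, a factor nearly linear in the number of states is necessary.

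## 1 Introduction

*Inverse reinforcement learning* (IRL) is the problem of inferring a reward from the demonstrations of an expert (Ng and Russell, 2000). Many rewards explain the same behavior, so recent theory targets the whole *feasible reward set* (Metelli et al., 2021; 2023).

In the *offline* setting, even this set is out of reach, because the dynamics are unknown outside the support of the data. Lazzati et al. (2024a) therefore introduced the *sub-* and *super-feasible sets*, which contain the rewards that are feasible for all, respectively some, completions of the dynamics. They proved that these are the tightest learnable bounds on the feasible set, and estimated them with the algorithms IRLO and PIRLO.

This theory has two limitations. First, it is tabular: the sample complexity grows with the number of states and with the inverse of the smallest visitation probability. Later work treats linear MDPs online (Lazzati et al., 2024b), and explicitly leaves the offline case open (Lazzati et al., 2025). Second, "tightest" refers to unlimited data. In a large state space, where most states are never observed, the relevant question is what can be concluded from the data at hand.

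**Desired Properties.** We look for an algorithm with three properties.

1. (*Inclusion Monotonicity*) Its two sets bracket the truth with high probability, whatever the coverage and the sample size.
2. (*Scalability*) Its sample complexity does not depend on the number of states or actions.
3. (*Instance Optimality*) On every instance, it concludes from $n$ trajectories what any sound procedure could conclude from $m$. We call $n/m$ the *price*.

The third property avoids choosing a definition of coverage. Any advantage a sound procedure draws from coverage, low noise or large action gaps is inherited.

**Contributions.**

- We give solution concepts for offline IRL with function approximation, and a finite-sample notion of tightness (Sections 3 and 4).
- We present BIRLO, which has all three properties in low-rank MDPs, and prove that its price is optimal (Section 5). This is the main result.
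- We extend the comparison to procedures that rely on Bellman completeness (Section 6).
- We prove that procedures relying on linear dynamics cannot be matched, and that the tightest sets are NP-hard to compute (Section 7).

For linear MDPs with $S$ states, the results are as follows.

| The competitor may assume | Price $n/m$ |
|---|---|
| $Q^*$ is realizable | $\widetilde\Theta(dH)$ |
| Bellman completeness up to error $\gamma$ | between $\widetilde\Omega(\gamma^{-1/2})$ and $\widetilde O(d^2H^3/\gamma^2)$ |
| the dynamics are linear | $\Omega(S/\log S)$ |

Related works are discussed in Appendix A. The proofs are in Appendices B–E.

## 2 Preliminaries

**Notation.** We write $c,c',c_1$ for positive universal constants, and $\widetilde O$ hides polylogarithmic factors. For distributions on a finite set, $\mathrm{TV}$ is the total variation distance and $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Recall that $\mathrm{TV}\le\mathrm{Hel}$, that $\mathrm{Hel}^2\le2\,\mathrm{TV}$, and that $\mathrm{Hel}^2$ is subadditive over products. For $0\le X\le b$, the triangle inequality in $\ell_2$ gives
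$$\big|\sqrt{\mathbb E_PX}-\sqrt{\mathbb E_QX}\big|\le\sqrt b\,\mathrm{Hel}(P,Q).\tag{1}$$

**MDPs without Reward.** An MDP has finite state sets $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, an initial distribution $\mu_0$, and a kernel $p=(p_h)_{h<H}$. We write $p_hv(s,a)=\sum_{s'}p_h(s'|s,a)v(s')$. The candidate rewards form a class $\mathfrak R$ of functions with values in $[0,1]$. For a reward $r$, $J^\pi(r)$ is the expected return of $\pi$, $J^*(r)$ the optimal return, and $Q^*$ the optimal Q-function.

**Offline Setting.** An *instance* is a tuple $I=(\mu_0,p,\pi^b,\pi^E)$, all of it unknown. The behavioral policy $\pi^b$ and the expert's policy $\pi^E$ may be stochastic and history dependent. We observe independent datasets $\mathcal D^b$ and $\mathcal D^E$ of $n\ge2$ i.i.d. trajectories each. Let $\mathcal Z$ be the set of triples $(s,a,h)$ that at least one of the two policies visits with positive probability.

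The *non-compatibility* of $r$ is $C(r)=J^*(r)-J^{\pi^E}(r)$ (Lazzati et al., 2024b). The feasible set is $\{r:C(r)=0\}$.

**Function Approximation.** Fix a precision $\gamma\in(0,1/2]$. We are given $\mathcal F=\prod_h\mathcal F_h$, where $\mathcal F_h$ contains at most $N$ functions $\mathcal S_h\times\mathcal A\to[0,H]$. Each $r\in\mathfrak R$ has a rounding $\bar r$ with $\|r-\bar r\|_\infty\le\gamma$, and $\bar r_h$ ranges over at most $N$ functions.

For $f\in\mathcal F$, let $V^f_h(s)=\max_af_h(s,a)$. At the last stage, set $V^f_{H+1}=0$ and $p_HV^f_{H+1}=0$. The *residual* of $f$ is
$$\Delta_h=f_h-r_h-p_hV^f_{h+1}.$$
We call $r$ *$\zeta$-realizable* in $p$ if some $f\in\mathcal F$ has $\|\Delta\|_\infty\le\zeta$.

**Low-Rank and Linear MDPs.** The kernel is *low-rank* if $p_h(s'|s,a)=\langle\phi_h(s,a),\nu_h(s')\rangle$ in $\mathbb R^d$. Here $\nu_h$ is arbitrary, and $\phi_h$ belongs to a known set $\Phi_h$ of at most $N$ maps.

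In the *linear setting*, $\phi$ is known and $\mathfrak R$ consists of the rewards linear in $\phi$. Let $\mathcal L_h$ be the linear functions with values in $[0,H]$, and take $\mathcal F_h\subseteq\mathcal L_h$ to be a $\gamma/2$-net in the supremum norm. A volume argument allows $N=(1+4H/\gamma)^d$. A low-rank kernel is then called a *linear MDP*. In it $Q^*_h\in\mathcal L_h$, so every $r\in\mathfrak R$ is $\gamma$-realizable.

## 3 Solution Concepts for Large State Spaces

We describe the completions of the dynamics through the Q-functions they induce. For a trajectory, let
$$\Gamma_f=\sum_h\big(V^f_h(s_h)-f_h(s_h,a_h)\big)\in[0,H^2].$$

**Definition 3.1 (Identified Q-functions).** $\mathcal F^\infty_\zeta(r)$ is the set of $f\in\mathcal F$ such that:

- $|\Delta|\le\zeta$ on $\mathcal Z$;
- $f_h-r_h$ is everywhere within $\zeta$ of the interval $[\min V^f_{h+1},\max V^f_{h+1}]$.

**Proposition 3.2.** *We have $f\in\mathcal F^\infty_\zeta(r)$ if and only if $f$ has residual at most $\zeta$ under some kernel that agrees with $p$ on $\mathcal Z$. Under that kernel, $|C(r)-\mathbb E_{\pi^E}\Gamma_f|\le2H\zeta$.*

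Accordingly, $r$ is *super-feasible* if $\mathbb E_{\pi^E}\Gamma_f=0$ for some $f\in\mathcal F^\infty_0(r)$, and *sub-feasible* if this holds for all of them. These notions make sense for infinite $\mathcal F$ too. When $\mathcal F$ contains all functions and $\pi^b$ covers $\pi^E$, they are those of Lazzati et al. (2024a).

Exact feasibility cannot be certified in a large state space, since the expert may err in one unobserved state (Lazzati et al., 2024b). We therefore certify upper bounds on $C(r)$.

## 4 Instance-Optimality Framework

An algorithm outputs a set $\widehat{\mathcal R}^\cup\subseteq\mathfrak R$ and a function $\widehat C:\mathfrak R\to[0,\infty]$. Its sub-feasible set at level $\eta$ is $\widehat{\mathcal R}^\cap_\eta=\{r:\widehat C(r)\le\eta\}$.

**Definition 4.1 (Inclusion Monotonicity).** The output is *correct on $r$* if $C(r)\le\widehat C(r)$, and if $C(r)=0$ implies $r\in\widehat{\mathcal R}^\cup$. The algorithm is *$\delta$-inclusion monotonic* on an instance if, with probability at least $1-\delta$, it is correct on all $\gamma$-realizable rewards simultaneously.

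The competitors are *$m$-sample tests*: randomized rules that read $m$ trajectories of each policy and either fire or do not. Their prior knowledge is a set $\mathfrak M$ of kernels, which may depend on $r$.

**Definition 4.2 (Benchmark).** Fix an instance $I$ and a reward $r$. A test *rules out* a property if:

- it fires with probability at least $2/3$ on $I$;
- it fires with probability at most $1/3$ on every instance that has the property and whose kernel is in $\mathfrak M$.

We call $r$ *$m$-refutable* if some $m$-sample test rules out $C(r)\le10H^2\gamma$. We call it *$(m,\eta)$-certifiable* if some $m$-sample test rules out $C(r)>\eta$.

A test may be designed with full knowledge of $I$, and separately for each reward. It only has to be sound on the other instances.

**Definition 4.3 (Dominance).** An output *dominates $m$-sample tests* if:

- (a) $\widehat{\mathcal R}^\cup$ contains no $m$-refutable reward;
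- (b) every $\gamma$-realizable, $(m,\eta)$-certifiable reward satisfies $\widehat C(r)\le\big(\sqrt{\eta+8H\gamma}+H/\sqrt m\big)^2+2H\gamma$.

The term $H/\sqrt m$ in (b) comes from estimating a mean under the expert's own distribution. It does not involve coverage.

## 5 Betting-based Inverse Reinforcement Learning for Offline Data (BIRLO)

In this section, $\mathfrak M$ is the set $\mathfrak M^{\rm real}$ of kernels in which $r$ is $4\gamma$-realizable.

Confidence sets based on squared or variance-weighted residuals are too loose for Definition 4.3. Suppose that $v\ge0$, and that $v(s')$ equals $\epsilon$ with probability $1-\epsilon$ and $1$ otherwise. By Markov's inequality, $O(1)$ samples refute the claim $\mathbb Ev=\epsilon/2$. A Bernstein interval needs order $1/\epsilon$.

BIRLO instead *bets* against the Bellman equation, with stakes that depend on the state and action. The main step is to find a class of betting strategies of dimension $\widetilde O(d)$ that always contains a nearly optimal one.

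**Bets.** A *hypothesis* is a triple $(h,v,g)$ with $h<H$, $v=V^f_{h+1}$ and $g=f_h-\bar r_h$. For $x=(s,a)$, a next state $y$, and $\sigma\in\{\pm1\}$, let
$$Z_\sigma(x,y)=\sigma\big(v(y)-g(x)\big)-2\gamma.$$
A *bet* is a pair $(\sigma,\lambda)$, where $\lambda=0$ or $\lambda=2^{-k}/\gamma$ for an integer $0\le k\le\lceil\log_2(nH/\gamma)\rceil$. Let $L$ be the number of bets. A bet is *admissible at $x$* if $\lambda Z_\sigma(x,y)\ge-1/2$ for all $y$.

**Strategies.** A *sketch* consists of $\omega_0=1$ and independent standard Cauchy variables $\omega_1,\dots,\omega_J$. Given a sketch and $\phi\in\Phi_h$, let
$$\chi_\lambda(x)=\Big(1,\ \big(\cos(\omega_j\lambda g(x))\,\phi(x),\ \sin(\omega_j\lambda g(x))\,\phi(x)\big)_{j=0}^J\Big).$$
A *strategy* is given by a sketch, a map $\phi\in\Phi_h$, and one vector $\theta_{\sigma,\lambda}$ per bet. At $x$, it plays the admissible bet with the largest *score* $\langle\theta_{\sigma,\lambda},\chi_\lambda(x)\rangle$. Ties are broken in a fixed order.

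**Algorithm.** With $c$ large enough, set
$$T=2HN^3,\qquad J=\lceil c\log(4nL)\rceil,\qquad M=\lceil\log_2(4T/\delta)\rceil,\qquad P=L\big(2d(J+1)+1\big),$$
$$\beta=P\log(2nL^2+1)+\log(4TMN/\delta),\qquad\kappa=7500H\beta/n.$$
Call a trajectory *$f$-greedy* if $V^f_h(s_h)-f_h(s_h,a_h)\le2H\gamma$ for all $h$. Let $\widehat\Gamma_f$ be the average of $\Gamma_f$ over $\mathcal D^E$.

> **Algorithm 1: BIRLO**
>
> 1. Draw $M$ independent sketches. Only strategies built on these are used.
> 2. Reject $(h,v,g)$ if, on the stage-$h$ transitions $(x_i,y_i)_{i\le n}$ of either dataset, the bets $(\sigma_i,\lambda_i)$ of some strategy satisfy $\sum_i\log\big(1+\lambda_iZ_{\sigma_i}(x_i,y_i)\big)\ge\beta$.
> 3. Let $\widehat{\mathcal F}(r)$ contain every $f\in\mathcal F$ with no rejected hypothesis that passes the *range check*: for all $h$, $f_h-\bar r_h$ is everywhere within $2\gamma$ of $[\min V^f_{h+1},\max V^f_{h+1}]$.
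> 4. Return
> $$\widehat{\mathcal R}^\cup=\{r:\text{some }f\in\widehat{\mathcal F}(r)\text{ makes every trajectory of }\mathcal D^E\ f\text{-greedy}\},$$
> $$\widehat C(r)=\max_{f\in\widehat{\mathcal F}(r)}\Big(\sqrt{\widehat\Gamma_f}+H\sqrt\kappa\Big)^2+2H\gamma,$$
> with $\widehat C(r)=\infty$ if $\widehat{\mathcal F}(r)$ is empty.

**Sample Complexity Analysis.** We can now state the main result.

**Theorem 5.1.** *BIRLO is $\delta$-inclusion monotonic on every instance and for every $n$. On every low-rank instance, with probability at least $1-\delta$, it dominates $m$-sample tests relative to $\mathfrak M^{\rm real}$ for all $m$ such that*
$$n\ \ge\ c\,m\,H\Big(d\log^3\frac{nH}\gamma+\log\frac{HN}\delta\Big).$$
*In the linear setting, the price is $\widetilde O(dH)$.*

Three points deserve attention. First, low rank is used only for tightness. If it fails, the output remains correct on realizable rewards. Second, the tests must tolerate slightly more error than BIRLO, by an amount proportional to $\gamma$. Since $\gamma$ enters only through logarithms, in the linear setting it can be taken as small as $n^{-100}$. Third, the proof only compares $I$ with instances that have the same $\mu_0$ and $\pi^b$. So the theorem also covers tests that take these as known.

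The price cannot be improved beyond logarithmic factors.

**Theorem 5.2.** *Let $d\ge c$, $H\ge2$, $m\ge cH$ and $\gamma\le1/(10H^2\sqrt m)$. There is a linear setting with the following property, for any prior $\mathfrak M$. Suppose that, on every linear MDP, an algorithm is $1/4$-inclusion monotonic and satisfies Definition 4.3(a) with probability at least $3/4$. Then $n\ge c'mdH$.*

Bounds of the usual kind also follow. Let $\Sigma_h$ be the second-moment matrix of $\phi_h$ under $\pi^b$, and let $\|z\|_{\Sigma_h^{-1}}=\sup\{\langle z,w\rangle:w^\top\Sigma_hw\le1\}$.

**Corollary 5.3.** *Consider a linear MDP, and let $e_n=4\gamma+24H\sqrt{\beta/n}$. With probability at least $1-\delta$, the following hold for all $r$.*

1. *Suppose $\|\phi\|_2\le1$, and let $\lambda_+$ be the smallest nonzero eigenvalue of the stage-wise second-moment matrices of the two policies. Then*
$$\mathcal F^\infty_\gamma(r)\subseteq\widehat{\mathcal F}(r)\subseteq\mathcal F^\infty_{e_n/\sqrt{\lambda_+}}(r).$$
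2. *If $r\in\widehat{\mathcal R}^\cup$, then every policy $\pi$ satisfies*
$$J^\pi(r)-J^{\pi^E}(r)\le e_n\sum_h\big(1+\|\mathbb E_\pi\phi_h\|_{\Sigma_h^{-1}}\big)+H^2(2\gamma+\kappa).$$

For small $\gamma$, the first part recovers the solution concept of Section 3 up to residual $\epsilon$ from $\widetilde O(dH^2/(\lambda_+\epsilon^2))$ trajectories.

**Remark 5.4 (Forward RL).** Lemmas C.1 and C.4 use only that $V^f_{h+1}$ is a $[0,H]$-valued function determined by $f_{h+1}$. We may thus replace the maximum over actions by the average under a target policy $\pi$. This gives a confidence set for $Q^\pi$ that is valid under realizability alone. In a low-rank MDP, each of its members has residual at most $4\gamma$ in some MDP that $n/\widetilde O(H(d+\log N))$ trajectories cannot reliably distinguish from the truth. So off-policy evaluation is instance optimal in the same sense.

## 6 Relying on Bellman Completeness

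A test that assumes more can conclude more. In the linear setting, call a kernel *$\zeta$-complete* if, for all $h<H$ and $f_{h+1}\in\mathcal L_{h+1}$, the function $p_hV^f_{h+1}$ is uniformly within $\zeta$ of a linear one. This is the low inherent Bellman error condition of Zanette et al. (2020). Let $\mathfrak M^{\rm comp}$ be the set of $\gamma$-complete kernels. Linear MDPs are $0$-complete.

**Theorem 6.1.** *In the linear setting, there is an algorithm with the following guarantee on every $0$-complete instance. It is $\delta$-inclusion monotonic, and with probability at least $1-\delta$ it dominates $m$-sample tests relative to $\mathfrak M^{\rm comp}$ whenever $n\ge\widetilde O(md^2H^3/\gamma^2)$.*

The price is still independent of the number of states and of coverage, but it is now polynomial in $1/\gamma$. The next section shows that a polynomial dependence is necessary.

## 7 Two Bitter Lessons

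The most direct extension of Lazzati et al. (2024a) would take the intersection and the union of the feasible sets over all *linear* kernels that agree with $p$ on $\mathcal Z$. Such kernels must be nonnegative at every next state, and using this constraint is statistically expensive.

**Theorem 7.1.** *There are universal constants $m_0$ and $\alpha>0$ such that the following holds for all large $D$ and all $\gamma\le c/D^2$. There are a linear setting with $d=4$, $H=2$, six actions and $D+2$ states, a reward $r$, and two families of linear instances such that:*

1. *in the first family, $r$ is feasible;*
2. *in the second, $r$ is $m_0$-refutable relative to $\mathfrak M^{\rm comp}$, and $C(r)\ge\alpha$ under every linear kernel that agrees with $p$ on $\mathcal Z$;*
3. *distinguishing the families with probability $2/3$ requires $n\ge c'D/\log D$.*

Hence the union over linear completions is not learnable from a number of samples independent of $S$. Since linear MDPs belong to $\mathfrak M^{\rm comp}$, the price against tests that assume linear dynamics is $\Omega(S/\log S)$. Taking $D$ of order $\gamma^{-1/2}$ gives the price $\widetilde\Omega(\gamma^{-1/2})$ relative to $\mathfrak M^{\rm comp}$.

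The second lesson is that the polynomial-time membership checkers of the tabular case have no general analogue.

**Proposition 7.2.** *Let $H=2$ and $\mathcal F_h=\mathcal L_h$. Given a linear instance and a reward explicitly, it is NP-hard to approximate $\max_{f\in\mathcal F^\infty_0(r)}\mathbb E_{\pi^E}\Gamma_f$ within some universal additive constant.*

## 8 Conclusion

The idea of tightest learnable sets extends to large state spaces, in a finite-sample form that holds on each instance. What can be matched depends on what the competitor assumes: realizability costs a factor $\widetilde\Theta(dH)$, completeness a polynomial factor, and linear dynamics a factor that grows with the state space.

**Limitations and Future Works.** Our algorithms do not run in polynomial time, and Proposition 7.2 suggests looking for the best efficient relaxation. Logarithmic dependence on the precision holds only against tests that are sound under realizability. Under completeness, the correct exponent of $1/\gamma$ lies between $1/2$ and $2$ and remains open.

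## A Related Works

**Inverse RL.** The offline guarantees of Lazzati et al. (2024a; 2025) and Zhao et al. (2024) are tabular. Kim et al. (2026) study feasible sets for suboptimal demonstrators and propose an offline method with function approximation. Schlaginhaufen and Kamgarpour (2026) obtain fast rates for entropy-regularized IRL. To our knowledge, no earlier work gives an instance-optimality guarantee for feasible sets in large state spaces.

**Offline RL.** Pessimistic methods are analyzed through a chosen uncertainty measure or coverage coefficient (Jin et al., 2021; Xie et al., 2021), sometimes with variance weights (Min et al., 2021). The closest algorithm to BIRLO is that of Zanette and Wainwright (2022), who test residuals against a user-chosen class of functions and obtain validity under realizability. Dai et al. (2020) build off-policy intervals from empirical likelihood. What is new here is a small class of tests that competes with *all* sound tests. Foster et al. (2022) and Liu et al. (2026) prove worst-case barriers for value function approximation.

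**Techniques.** Benchmarking by Hellinger-close alternatives follows Donoho and Liu (1991). Testing by betting is developed by Waudby-Smith and Ramdas (2024). Lemma C.2 is a variant of the duality between bets and moment projections (Honda and Takemura, 2010; Kitamura et al., 2013). Our strategies are a finite-sample counterpart of optimal instruments (Chamberlain, 1987), built from random Fourier features (Rahimi and Recht, 2007). The argument of Appendix D is related to value equivalence (Grimm et al., 2020).

## B From Q-Functions to Feasible Sets

For any kernel and policy, telescoping gives
$$\mathbb EV^f_1(s_1)-J^\pi(r)=\mathbb E_\pi\Gamma_f+\sum_h\mathbb E_\pi\Delta_h(s_h,a_h).\tag{2}$$
If $\|\Delta\|_\infty\le\zeta$, backward induction and (2) yield
$$\|f-Q^*\|_\infty\le H\zeta,\qquad|C(r)-\mathbb E_{\pi^E}\Gamma_f|\le2H\zeta.\tag{3}$$

**Proof of Proposition 3.2.** As a row of the kernel ranges over all distributions, the expectation of $V^f_{h+1}$ ranges over $[\min V^f_{h+1},\max V^f_{h+1}]$. Rows outside $\mathcal Z$ can be chosen independently, and they do not affect the law of the expert's trajectory. The last claim is (3). ∎

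Call a kernel $p'$ a *$\kappa$-witness* for $(f,r)$ if:

- $f$ has residual at most $4\gamma$ under $(p',r)$;
- for both policies, the trajectory laws under $p$ and $p'$ satisfy $\mathrm{Hel}^2\le\kappa$.

**Lemma B.1.** *Apply Step 4 to arbitrary, possibly data-dependent sets $\widehat{\mathcal F}(r)\subseteq\mathcal F$, with $\kappa\ge\log(16N^H/\delta)/n$. With probability at least $1-\delta/4$:*

1. *If $\widehat{\mathcal F}(r)$ contains a function with residual at most $\gamma$, the output is correct on $r$.*
2. *Suppose $\widehat{\mathcal F}(r)$ is nonempty for all $\gamma$-realizable $r$, and that for all $r$ every $f\in\widehat{\mathcal F}(r)$ has a $\kappa$-witness in $\mathfrak M$. Then the output dominates $m$-sample tests for $m\le1/(50\kappa)$.*

*Proof.* The Chernoff bound, with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$, shows that the empirical and true means of a $[0,1]$-valued variable have square roots within $\sqrt\kappa$, except with probability $2e^{-n\kappa}$. Apply this on $\mathcal D^E$, for every $f$, to $\Gamma_f/H^2$ and to the indicator of not being $f$-greedy. The total failure probability is at most $4N^He^{-n\kappa}\le\delta/4$.

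*Part 1.* By (3), $C(r)\le\mathbb E_{\pi^E}\Gamma_f+2H\gamma\le\widehat C(r)$. If $C(r)=0$, the expert almost surely plays maximizers of $Q^*$. By (3), its trajectories are then $f$-greedy, so $r\in\widehat{\mathcal R}^\cup$.

*Part 2.* Let $p'$ be a witness for $f\in\widehat{\mathcal F}(r)$. Replacing $p$ by $p'$ changes the law of a test's input by at most $\sqrt{2m\kappa}\le1/5$ in total variation.

For (a), suppose $f$ puts $r$ in $\widehat{\mathcal R}^\cup$. Under $p$, the expert fails to be $f$-greedy with probability at most $\kappa$. By (1), under $p'$ this probability is at most $4\kappa$. Let $\pi'$ act like $\pi^E$, but replace any action violating the $f$-greedy condition by a maximizer of $f$.

In the instance $(\mu_0,p',\pi^b,\pi')$, (3) gives $C(r)\le2H^2\gamma+8H\gamma\le10H^2\gamma$. The law of the test's input is within $1/5+4m\kappa<1/3$ of its law under $I$. So $r$ is not $m$-refutable.

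For (b), suppose $r$ is $(m,\eta)$-certifiable. The test fires with probability above $1/3$ on $(\mu_0,p',\pi^b,\pi^E)$, so $C(r)\le\eta$ there. By (3), $\mathbb E_{\pi^E}\Gamma_f\le\eta+8H\gamma$ under $p'$. By (1) and concentration,
$$\sqrt{\widehat\Gamma_f}\le\sqrt{\eta+8H\gamma}+2H\sqrt\kappa.$$
This holds for every $f\in\widehat{\mathcal F}(r)$, and $3\sqrt\kappa\le1/\sqrt m$. ∎

The next inequality is known (see Jayram, 2009). We include a short proof.

**Lemma B.2.** *Fix a policy, and let $e=\mathbb E_p\sum_h\eta_h$, where $\eta_h=\mathrm{Hel}^2\big(p_h(\cdot|s_h,a_h),p'_h(\cdot|s_h,a_h)\big)$. Then the trajectory laws under $p$ and $p'$ satisfy $\mathrm{Hel}^2\le13e$.*

*Proof.* Along a trajectory drawn under $p$, let $\xi_h=\sqrt{p'_h/p_h}-1$, evaluated at the observed transition. Given the past, $\xi_h$ has mean $-\eta_h/2$ and second moment at most $\eta_h$. Thus $U=\sum_h(\xi_h+\eta_h/2)$ has mean zero and $\mathbb EU^2\le e$. We claim that
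$$\prod_h(1+\xi_h)\ \ge\ 1+U-\tfrac12\sum_h\eta_h-U^2-5\sum_h\xi_h^2.$$
If all $\xi_h\ge-1/2$, this follows from $\log(1+\xi)\ge\xi-\xi^2$ and $e^t\ge1+t$. Otherwise $5\sum_h\xi_h^2\ge5/4\ge1+U-U^2$, and the right side is nonpositive. Taking expectations gives $1-\mathrm{Hel}^2/2\ge1-13e/2$. ∎

## C Analysis of BIRLO

There are at most $T$ pairs of a hypothesis and a dataset.

### C.1 Validity

**Lemma C.1.** *On every instance, with probability at least $1-\delta/4$, we have $\mathcal F^\infty_\gamma(r)\subseteq\widehat{\mathcal F}(r)$ for all $r$.*

*Proof.* Any $f\in\mathcal F^\infty_\gamma(r)$ passes the range check, and its hypotheses satisfy $|p_hv-g|\le2\gamma$ on $\mathcal Z$. Fix a hypothesis with this property and a dataset. Condition on the sketches and on $x_1,\dots,x_n$.

The $y_i$ are then independent, and $\mathbb EZ_\sigma(x_i,y_i)\le0$ for both signs. For a fixed sequence of admissible bets, $\prod_i(1+\lambda_iZ_{\sigma_i})$ is positive and has mean at most one. It reaches $e^\beta$ with probability at most $e^{-\beta}$.

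For a given sketch and $\phi$, the sequence played is determined by the signs of at most $nL^2$ linear forms in $\theta\in\mathbb R^P$. An arrangement of $K$ hyperplanes in $\mathbb R^P$ has at most $\sum_{i\le P}2^i\binom Ki\le(2K+1)^P$ faces. So at most $MN(2nL^2+1)^P$ sequences occur, and the hypothesis is rejected with probability at most $\delta/(4T)$. A union bound concludes the proof. ∎

### C.2 The best bet measures the distance to the hypothesis

Fix a hypothesis that passes the range check. Let $\psi(u)=u/(1+u)$, which is concave and lies in $[-1,1)$ for $u\ge-1/2$. For $x$, $\sigma$ and a real $\lambda\ge0$ with $\lambda Z_\sigma(x,\cdot)\ge-1/2$, define
$$G(\lambda)=\mathbb E\,\psi(\lambda Z_\sigma),\qquad W(\lambda)=\mathbb E\,\psi(\lambda Z_\sigma)^2,$$
where $y\sim p_h(\cdot|x)$. We call $G$ the *gain*. Since $u\psi'(u)=\psi(u)-\psi(u)^2$,
$$\lambda G'(\lambda)=G(\lambda)-W(\lambda).\tag{4}$$

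If $|p_hv(x)-g(x)|\le2\gamma$, set $G^*(x)=0$. Otherwise, take the sign for which $Z=Z_\sigma$ has positive mean, and let $B=-\min_yZ(x,y)$. The range check gives $B\ge0$, and hence $\mathbb EZ\le\mathbb EZ+B\le H$. Let $\lambda^*$ maximize $G$ on $[0,\min\{1/(2B),1/\gamma\}]$, and set $G^*(x)=G(\lambda^*)$. We have $\lambda^*>0$ because $G'(0)=\mathbb EZ>0$. Concavity and (4) give
$$W(\lambda)\le G(\lambda)\quad\text{for }0\le\lambda\le\lambda^*.\tag{5}$$

**Lemma C.2.** *For every $x$, there is a distribution $q$ with $|\mathbb E_qv-g(x)|\le3\gamma$ and $\mathrm{Hel}^2(p_h(\cdot|x),q)\le18G^*(x)$.*

*Proof.* Write $p=p_h(\cdot|x)$. If $|\mathbb E_pv-g(x)|\le2\gamma$, take $q=p$. Otherwise it suffices to obtain $\mathbb E_qZ\in[0,\gamma]$. Let $y_0$ minimize $Z$, and write $G,W$ for the values at $\lambda^*$.

If $G\ge1/4$, mix $p$ with the point mass at $y_0$ so that $\mathbb E_qZ=0$. Then $\mathrm{Hel}^2\le2\le8G$.

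Now suppose $G<1/4$. Let $u=\lambda^*Z$ and
$$q_0=p\,(1-\psi(u))^2/A,\qquad A=1-2G+W.$$
By (5), $A\in[1/2,1]$. Since $\sum\sqrt{pq_0}=(1-G)/\sqrt A\ge1-G$, we have $\mathrm{Hel}^2(p,q_0)\le2G$. Also, $u(1-\psi)^2=\psi-\psi^2$, so
$$\mathbb E_{q_0}u=(G-W)/A\in[0,2G].$$
There are three cases.

- If $\lambda^*$ is interior, (4) gives $\mathbb E_{q_0}Z=0$. Take $q=q_0$.
- If $\lambda^*=1/\gamma$, then $\mathbb E_{q_0}Z\in[0,\gamma]$. Take $q=q_0$.
- If $\lambda^*=1/(2B)$, then $\mathbb E_{q_0}Z\le4BG$. Mixing in the point mass at $y_0$ with weight at most $4G$ makes the mean zero. The result satisfies $\mathrm{Hel}(p,q)\le\sqrt{2G}+\sqrt{8G}=\sqrt{18G}$. ∎

### C.3 A small class contains a nearly optimal strategy

**Lemma C.3.** *Suppose $p$ is low-rank, and let $\rho$ be any distribution of $x$. With probability at least $1/2$ over one sketch, some strategy built on it has average gain under $\rho$ at least $\mathbb E_\rho G^*/8-2/n$.*

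*Proof.* *Step 1: a Fourier representation.* Fix a smooth $k:\mathbb R\to\mathbb R$ that equals $-\frac12(1+u)^{-2}$ on $[-1/2,\infty)$ and vanishes on $(-\infty,-3/4]$. The function $k$ and all its derivatives are integrable. Thus
$$k(u)=\int\hat k(\omega)e^{i\omega u}\,d\omega,\qquad|\hat k(\omega)|\le c(1+\omega^2)^{-2}.$$
We have $k'(0)=1$, and $\psi-\psi^2/2=k-k(0)$ on $[-1/2,\infty)$. Hence, for a standard Cauchy variable $\omega$ and $u\ge-1/2$,
$$\psi(u)-\tfrac12\psi(u)^2=\sin u+\mathbb E_\omega R_\omega(u),$$
where
$$R_\omega(u)=\mathrm{Re}\Big[\pi(1+\omega^2)\hat k(\omega)\big(e^{i\omega u}-1-i\omega\sin u\big)\Big].$$
A Taylor expansion for $|u|\le1$, and the triangle inequality for $|u|>1$, give
$$|e^{i\omega u}-1-i\omega\sin u|\le3(1+\omega^2)\min\{u^2,1\}.$$
Moreover, $\min\{u^2,1\}\le4\psi(u)^2$ for $u\ge-1/2$. Therefore
$$|R_\omega(u)|\le c\,\psi(u)^2\quad\text{for all }\omega\text{ and all }u\ge-1/2.\tag{6}$$

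*Step 2: the scores.* For a bet $(\sigma,\lambda)$, put $u=\lambda Z_\sigma(x,y)$ and
$$\mathsf s_{\sigma,\lambda}(x)=\mathbb E_{y\sim p_h(\cdot|x)}\Big[\sin u+\frac1J\sum_{j=1}^JR_{\omega_j}(u)\Big].$$
By low rank, for any $\omega$,
$$\mathbb E_ye^{i\omega u}=e^{-i\omega\lambda\sigma g(x)}\,\phi_h(x)^\top\sum_y\nu_h(y)\,e^{i\omega\lambda(\sigma v(y)-2\gamma)}.$$
The last sum does not depend on $x$. So $\mathsf s_{\sigma,\lambda}$ is a linear function of $\chi_\lambda(x)$ built from the true $\phi_h$, and these scores define a strategy. Bets with $\lambda=0$ have score zero.

*Step 3: accuracy.* Fix $x$ and a bet admissible at $x$. Over the sketch, the score has mean $G-W/2$. By (6), its random part is an average of $J$ independent terms, each bounded by $cW$ in absolute value. By Hoeffding's inequality, except with probability $2e^{-c'J}$, the score is within $W/4$ of its mean, and then
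$$G-\tfrac34W\le\mathsf s_{\sigma,\lambda}(x)\le G.\tag{7}$$
Call $x$ *bad* if (7) fails for some admissible bet. By the choice of $J$, each $x$ is bad with probability at most $1/(2n)$. By Markov's inequality, $\rho(\text{bad})\le1/n$ with probability at least $1/2$.

*Step 4: the gain.* Let $x$ not be bad. By (7), the gain of the bet played is at least the largest admissible score, which is nonnegative. Suppose $G^*(x)>0$.

- If $\lambda^*<1/(nH)$, then $G^*(x)\le\lambda^*\mathbb EZ\le1/n$.
- Otherwise, some admissible bet with the sign of $Z$ has $\lambda\in[\lambda^*/2,\lambda^*]$. By (7), (5) and concavity, its score is at least $G(\lambda)/4\ge G^*(x)/8$.

In all cases the gain is at least $(G^*(x)-1/n)/8$. At bad points it is at least $-1\ge G^*(x)/8-9/8$. Averaging over $\rho$ concludes the proof. ∎

### C.4 Every surviving function has a witness

**Lemma C.4.** *Suppose $p$ is low-rank. With probability at least $1-\delta/2$, for all $r$, every $f\in\widehat{\mathcal F}(r)$ has a $\kappa$-witness $p'$. Moreover, for every $h<H$ and both policies,*
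$$\mathbb E\,\mathrm{Hel}^2\big(p_h(\cdot|s_h,a_h),p'_h(\cdot|s_h,a_h)\big)\le576\beta/n.\tag{8}$$

*Proof.* Fix a hypothesis that passes the range check, and a dataset with stage-$h$ distribution $\rho$. Except with probability $2^{-M}\le\delta/(4T)$, one of the sketches provides the strategy of Lemma C.3. This strategy does not depend on the data. Let $\bar G$ be its average gain.

Since $1/(1+u)=1-\psi(u)$, conditionally on the sketches,
$$\mathbb E\prod_i(1+\lambda_iZ_{\sigma_i})^{-1}=(1-\bar G)^n\le e^{-n\bar G}.$$
By Markov's inequality, except with probability $\delta/(4T)$,
$$\sum_i\log(1+\lambda_iZ_{\sigma_i})\ge n\bar G-\log(4T/\delta).$$
Take a union bound over hypotheses and datasets. Every unrejected hypothesis then has $\bar G\le2\beta/n$. Hence $\mathbb E_\rho G^*\le8(2\beta+2)/n\le32\beta/n$ for both datasets.

Given $f\in\widehat{\mathcal F}(r)$, define every row of $p'$ by Lemma C.2. This gives (8). With respect to $\bar r$, the residual of $f$ is at most $3\gamma$; at stage $H$ this follows from the range check. With respect to $r$, it is at most $4\gamma$. Finally, Lemma B.2 bounds the squared Hellinger distance of the trajectory laws by $13\cdot576\,H\beta/n\le\kappa$. ∎

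**Proof of Theorem 5.1.** Our $\kappa$ satisfies the condition of Lemma B.1. A function with residual at most $\gamma$ belongs to $\mathcal F^\infty_\gamma(r)$. So Lemmas C.1 and B.1(1) give inclusion monotonicity.

Every witness belongs to $\mathfrak M^{\rm real}$ by definition. So Lemmas C.1, C.4 and B.1(2) give dominance for $m\le1/(50\kappa)$, with total failure probability at most $\delta$.

Finally, $L$, $J$ and $\log(2nL^2+1)$ are all $O(\log(nH/\gamma))$. Therefore $\beta=O\big(d\log^3(nH/\gamma)+\log(HN/\delta)\big)$. ∎

**Proof of Corollary 5.3.** Let $f\in\widehat{\mathcal F}(r)$, with witness $p'$. Pointwise, $|\Delta_h|\le4\gamma+H\,\mathrm{Hel}(p_h,p'_h)$ for $h<H$, and $|\Delta_H|\le4\gamma$. By (8), $\Delta_h$ has $L_2$ norm at most $e_n$ under both policies. Moreover, $\Delta_h$ is linear.

Features on the support of a policy lie in the range of its second-moment matrix. Hence $|\Delta_h|\le e_n/\sqrt{\lambda_+}$ on $\mathcal Z$. Together with the range check, $\lambda_+\le1$ and Lemma C.1, this proves the first part.

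For the second part, let $f$ put $r$ in $\widehat{\mathcal R}^\cup$. Subtract (2) for $\pi$ from (2) for $\pi^E$. Then use:

- $\mathbb E_\pi\Gamma_f\ge0$;
- $\mathbb E_{\pi^E}\Gamma_f\le2H^2\gamma+H^2\kappa$, on the event of Lemma B.1;
- $|\mathbb E_{\pi^E}\Delta_h|\le e_n$ and $|\mathbb E_\pi\Delta_h|\le e_n\|\mathbb E_\pi\phi_h\|_{\Sigma_h^{-1}}$. ∎

## D Proof of Theorem 6.1

**The algorithm.** For a dataset and a stage $h<H$, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(\langle\phi_h(x_i),w\rangle)_i:w\in\mathbb R^d\}$. Set $b=cH\sqrt{d\log n+\log(H/\delta)}$. Let $\mathcal C$ be the set of $0$-complete kernels $p'$ such that
$$\big\|\Pi\big(v(y_i)-p'_hv(x_i)\big)_i\big\|_2\le b$$
for both datasets, all $h<H$, and all $v=V^f_{h+1}$ with $f_{h+1}\in\mathcal L_{h+1}$.

Under a $0$-complete kernel, $Q^*_h\in\mathcal L_h$ by induction. Let $\widehat{\mathcal F}(r)$ consist of the roundings to $\mathcal F$ of the optimal Q-functions of $r$ under the kernels in $\mathcal C$. Each has residual at most $\gamma$ under its kernel. Apply Step 4 of Algorithm 1 with
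$$t=\frac{\gamma^2}{4b^2}\le1,\qquad K=\lceil\log_2(8H/\delta)\rceil,\qquad\kappa=\frac{8dKH}{tn}.$$
For $c$ large, this $\kappa$ satisfies the condition of Lemma B.1.

**Validity.** Condition on the $x_i$. Apply Hoeffding's inequality over a $1/2$-net of the unit sphere in the range of $\Pi$, and an $H/\sqrt n$-net of $\mathcal L_{h+1}$. These have at most $5^d$ and $(1+2\sqrt n)^d$ elements. Passing to the second net changes the norm by at most $2H$. So $p\in\mathcal C$ with probability at least $1-\delta/4$.

**Most points have small leverage.** For a dataset and a stage, let
$$\ell(x)=\sup\Big\{\langle\phi_h(x),w\rangle^2:\sum_i\langle\phi_h(x_i),w\rangle^2\le1\Big\}.$$
Consider $n'+1$ i.i.d. points. If one has leverage above $t$ with respect to the others, it has leverage above $t/2$ with respect to all of them. The latter leverages sum to at most $d$. By exchangeability, a fresh point has leverage above $t$ with respect to $n'$ points with probability at most $2d/(t(n'+1))$.

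Split the data into $K$ blocks of size $\lfloor n/K\rfloor$, and apply Markov's inequality to each. Leverage decreases when points are added. So the mass of $\{\ell>t\}$ exceeds $4dK/(tn)$ with probability at most $2^{-K}$. With probability at least $1-\delta/4$, this occurs for no stage and no dataset.

**Witnesses.** Let $p'\in\mathcal C$. For each $v$ as above, $(p_h-p'_h)v$ is linear, and its squared values on either dataset sum to at most $4b^2$. So $|(p_h-p'_h)v(x)|\le\gamma$ whenever $\ell(x)\le t$ for at least one dataset.

Let $p''$ equal $p$ at those points and $p'$ elsewhere. Then $|(p''_h-p'_h)v|\le\gamma$ everywhere. Hence $p''\in\mathfrak M^{\rm comp}$, and the rounded Q-function of $p'$ has residual at most $2\gamma$ under $p''$.

The trajectories under $p$ and $p''$ can be coupled until they reach a modified row. Their laws therefore satisfy $\mathrm{Hel}^2\le2H\cdot4dK/(tn)=\kappa$. Lemma B.1 concludes the proof, since $\kappa=\widetilde O(d^2H^3/(\gamma^2n))$. ∎

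## E Lower Bounds

### E.1 Proof of Theorem 5.2

**Instances.** Let $k=\lfloor(d-1)/2\rfloor$ and $\epsilon=c_1/\sqrt{mH}$, with $c_1$ large. For $m\ge16c_1^2H$, we have $\epsilon\le1/4$ and $H\epsilon^2\le1$.

There are one initial state and two actions. The expert plays the first, which leads to an absorbing sink. The behavioral policy is uniform. After the second action, the state at each stage $h\ge2$ is drawn afresh from $\{1,\dots,k\}\times\{\pm1\}$. The index $i$ is uniform, and the sign equals $z_{h,i}$ with probability $1/2+\epsilon$.

The features are indicators of the action at stage one, and of the state afterwards. Each $z\in\{\pm1\}^{(H-1)k}$ thus defines a linear MDP. By the Gilbert–Varshamov bound, we can let $z$ range over a code of size at least $e^{(H-1)k/8}$ and relative distance at least $1/4$.

The reward $r^z$ is zero at stage one. Afterwards it is $1/2+\epsilon/2$ at the sink, one at $(i,z_{h,i})$, and zero at $(i,-z_{h,i})$. On instance $z$, every $r^{z'}$ with $z'\ne z$ is feasible, because the second action earns at most $1/2+\epsilon/2$ per stage.

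**The reward $r^z$ is $m$-refutable on instance $z$.** We use the empirical Bernstein inequality (Maurer and Pontil, 2009). For $m$ i.i.d. variables in $[0,H]$ with sample variance $\hat\sigma^2$, the sample mean is within $c(\hat\sigma/\sqrt m+H/m)$ of the true mean with probability at least $5/6$.

Build this interval for the return of each policy under $r^z$. Fire if the interval of $\pi^b$ lies more than $10H^2\gamma$ above that of $\pi^E$. On any instance with $C(r^z)\le10H^2\gamma$, this has probability at most $1/3$.

On instance $z$, the expert's return is constant. The behavioral return has variance at most $H$, and its mean is larger by $(H-1)\epsilon/4\ge(c_1/8)\sqrt{H/m}$. Both $H/m$ and $10H^2\gamma$ are at most $\sqrt{H/m}$. By the Markov and Chebyshev inequalities, the test fires with probability at least $2/3$ when $c_1$ is large.

**Information.** With probability at least $1/2$, the algorithm excludes $r^z$ and no other $r^{z'}$, and so identifies $z$. The expert's data do not depend on $z$. A behavioral trajectory has KL divergence at most $2H\epsilon^2=2c_1^2/m$ from the model with $\epsilon=0$. Fano's inequality gives
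$$2c_1^2\,n/m\ \ge\ (H-1)k/16-\log2,$$
which proves the claim for $d$ above a universal constant. ∎

### E.2 Proof of Theorem 7.1

Let $q^\circ$ be uniform on $[D]=\{1,\dots,D\}$. We use the lower bound for tolerant uniformity testing (Valiant and Valiant, 2011; see also Canonne et al., 2022):

> There are universal constants $0<\alpha_1<\alpha_2<1$ such that distinguishing $\mathrm{TV}(q,q^\circ)\le\alpha_1$ from $\mathrm{TV}(q,q^\circ)\ge\alpha_2$ with probability $2/3$ requires $\Omega(D/\log D)$ samples from $q$.

Set $\alpha=\alpha_2-\alpha_1$.

**Instances.** There is one initial state, and $\mathcal S_2=[D]\cup\{+\}$. Given $q$, let $t=\mathrm{TV}(q,q^\circ)$ and $\underline q=\min\{q,q^\circ\}$, which has mass $1-t$. Let $\delta_+$ be the point mass at $+$, and $e_0,\dots,e_3$ the standard basis of $\mathbb R^4$. The first stage is as follows.

| Action | Feature | Reward | Next state | $Q^*$ |
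|---|---|---|---|---|
| $a_0$ | $e_0$ | $1$ | $\underline q+t\delta_+$ | $1+t$ |
| $a_1$ | $e_1$ | $0$ | $q^\circ-\underline q+(1-t)\delta_+$ | $1-t$ |
| $a_2$ | $e_2$ | $0$ | $q-\underline q+(1-t)\delta_+$ | $1-t$ |
| $b_1$ | $(e_0+e_1)/2$ | $1/2$ | $(q^\circ+\delta_+)/2$ | $1$ |
| $b_2$ | $(e_0+e_2)/2$ | $1/2$ | $(q+\delta_+)/2$ | $1$ |
| $a^E$ | $e_3$ | $1$ | $(1-\alpha_1)q^\circ+\alpha_1\delta_+$ | $1+\alpha_1$ |

At the second stage, state $+$ has feature $e_0$ and reward one. State $y\in[D]$ has reward zero and feature $e_1$, except that $\phi_2(y,a_0)=e_1+e_2+(y/D)e_3$. The kernel and the reward are linear.

The expert always plays $a^E$. The behavioral policy is uniform on $\{b_1,b_2,a^E\}$ at stage one, and then plays $a^E$. The two families are $t\le\alpha_1$ and $t\ge\alpha_2$.

Item 1 is read off the table. Item 3 holds because each trajectory can be simulated from at most one sample of $q$.

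**Item 2.** Let $p'$ be $\zeta$-complete. For $0\le j\le D+1$, the weight $(1,1,-j/D,1)$ defines a member of $\mathcal L_2$. Its value function is $v_j(y)=1+(y-j)_+/D$ on $[D]$, with $v_j(+)=1$. For $j\in[D]$,
$$\mathbf 1\{y=j\}=D(v_{j-1}-2v_j+v_{j+1}).$$
So for every $E\subseteq[D]$, the map $a\mapsto p'(E|a)$ is within $4D^2\zeta$ of a linear function. Since $\phi(a_0)=2\phi(b_i)-\phi(a_i)$ and $p'(E|a_i)\ge0$,
$$p'(E|a_0)\le2p'(E|b_i)+16D^2\zeta,\qquad i=1,2.$$
Take $E_2=\{y:q(y)<q^\circ(y)\}$ and $E_1=[D]\setminus E_2$. Under $p'$, we obtain
$$Q^*(a_0)-Q^*(a^E)\ \ge\ 1-2p'(E_1|b_1)-2p'(E_2|b_2)-p'(+|a^E)-32D^2\zeta.\tag{9}$$
At the true values of these three probabilities, the right side equals $t-\alpha_1-32D^2\zeta$. Setting $\zeta=0$ proves the claim about linear kernels.

Now consider the test that fires when all of the following hold:

- every expert trajectory starts with $a^E$;
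- each of $b_1,b_2$ appears at least $m_0/4$ times;
- the three empirical frequencies in (9) are within $\alpha/20$ of their true values.

For a large constant $m_0$, it fires with probability at least $2/3$ on the true instance. Suppose it fires with probability above $1/3$ on an instance with $p'\in\mathfrak M^{\rm comp}$. Then that expert plays $a^E$ with probability at least $1/2$. By Hoeffding's inequality, the three probabilities are within $\alpha/10$ of the true ones. By (9),
$$C(r)\ge\tfrac12\big(\alpha/2-32D^2\gamma\big)>40\gamma=10H^2\gamma$$
when $\gamma\le c/D^2$ with $c$ small. Hence $r$ is $m_0$-refutable. ∎

### E.3 Proof of Proposition 7.2

Take a graph with vertices $1,\dots,k$ and edge set $\mathcal E$, and let $d=k+1$. The first-stage states are the edges and the vertices, and $\mu_0$ is uniform on the edges. There are three actions, all with reward zero. Their features are $e_0$ and $e_0\pm(e_i-e_j)/2$ at edge $\{i,j\}$, and $e_0$ and $e_0\pm e_i$ at vertex $i$.

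The second stage has two states, with features $0$ and $e_0$ and rewards zero and one. Every action leads to each with probability $1/2$. Both policies always play the first action.

By Definition 3.1, $f\in\mathcal F^\infty_0(r)$ if and only if $f_2=r_2$ and $f_1=\langle\phi_1,w\rangle$, with $w_0=1/2$ and all $|w_i|\le1/2$. For such $f$,
$$\mathbb E_{\pi^E}\Gamma_f=\frac1{2|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}|w_i-w_j|.$$
This function is convex in $w$, so its maximum is attained with all $w_i=\pm1/2$, and equals $\mathrm{MAXCUT}/(2|\mathcal E|)$. Approximating MAXCUT within any factor better than $16/17$ is NP-hard (Håstad, 2001). Since $\mathrm{MAXCUT}\ge|\mathcal E|/2$, so is approximating this maximum within a small additive constant. ∎
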